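# On the exact bias–variance trade-off in distribution function estimation near an end point of unknown order and location

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a distribution function at distance $ch$ from the right end point $\omega$ of its support, where $h\to0$ and $c$ lies in a given compact subset of $(0,\infty)$. The density has the form $f(\omega-y)=y^{\alpha-1}\exp s(y)$. The exponent is unknown within an interval $[\alpha_0,\alpha_1]\subset(0,\infty)$, and $\omega$ may be unknown too. We expand the bias and variance of a corrected kernel estimator. When $s$ ranges over a Hölder class of any order and $nh^{\alpha_1+\gamma}\to\infty$ for some $\gamma>0$, we find the exact asymptotic minimax variance of all estimators that obey a prescribed bias bound. Our estimator approaches this variance arbitrarily closely, for all exponents at once. Not knowing $\omega$ costs nothing when $\alpha\le2$. When $\alpha>2$, it costs a factor that tends to infinity as the bias bound is relaxed.

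**Keywords:** Boundary effects, Bias–variance trade-off, Cumulative distribution function, Kernel estimator, Unknown end point.

**AMS Subject Classification:** 62G05, 62G20, 62C20.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with distribution function $F$ and a density $f$ supported on $[0,\omega]$. The empirical distribution function $F_n(x)$ is unbiased and has variance $F(x)(1-F(x))/n$. The kernel estimator of Nadaraya [13] is
$$F_C(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),$$
where $K$ is the integral of a bounded symmetric density $k$ on $[-1,1]$. For smooth $F$ its bias is $O(h^2)$ in the interior, but it is of order $h$ near $\omega$ when $f(\omega)\ne0$.

For $\omega=1$, Almi and Sayah [1] study the generalized reflection estimator
$$F_G(x)=F_C(x)+\frac1n\sum_{i=1}^nK\Big(\frac{x-2+g(X_i)}h\Big),\tag{1}$$
where $g$ is increasing and $g(1)=g'(1)=1$. Their Theorem 2.1 assumes that $F$ is twice continuously differentiable up to $1$ and that $f(1)\ne0$. At $x=1-ch$ it gives a bias expansion of order $h^2$ and a variance expansion of order $h/n$.

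The same orders are obtained by the reflection method of Koláček and Karunamuni [10] and by the boundary kernels of Tenreiro [17, 18] and Zhang et al. [19]. The local polynomial method of Cattaneo et al. [3] has bias of higher order when $F$ is smoother up to the end point. Densities that behave like an unknown power have been studied mainly in extreme value theory. Hall [8] estimates the end point, and Smith [16] derives limit laws for fitted tail probabilities. The role of the exponent $2$ in separating regular from irregular end point problems is classical there. Beirlant et al. [2] obtain bias-reduced tail probability estimators and their limit laws, and Moriyama [12] compares kernel and Pareto-fitted estimators. Drees [7] gives minimax bounds for the extreme value index. The exact trade-off between bias and variance was found by Low [11] for linear functionals in Gaussian models, and general lower bounds are given by Derumigny and Schmidt-Hieber [5]. We know of no exact result of this kind for the present problem.

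Our aim is to find the best possible pair of bias and variance near the end point, with its constant, when neither the order nor the location of that point need be known. Write
$$f(\omega-y)=y^{\alpha-1}\exp s(y),\qquad u=\omega-x=ch,\qquad S=1-F(x).$$
The setting of [1] is $\alpha=1$ with $\omega$ known. Suppose that $s$ lies in a Hölder class of order $\beta$ and radius $L$, that $(c,\alpha)$ lies in a given compact rectangle, and that the boundary region contains enough data (assumption $A_3$ below). We prove that, among all estimators with absolute bias at most $bLu^\beta S$, the minimax variance is
$$\{v(\alpha,b)+o(1)\}\,S/n .$$
The constant $v(\alpha,b)\in(0,1)$ is defined in (11).

Several ideas are borrowed. We use local parametric fitting as in [9], Pearson-type moment equations as in [4], and the generalized jackknife of [14]. The lower bound follows the method of hardest one-dimensional subfamilies [6, 11].

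Section 2 defines the estimator and proves these results. Section 3 compares it with $F_G$ and with other linear estimators. Section 4 concludes.

## 2. Main results

Fix an integer $m\ge0$, a constant $M>0$, an interval $I=[\alpha_0,\alpha_1]$ with $0<\alpha_0<\alpha_1$, and a compact interval $J\subset(0,\infty)$. We use the following assumptions.

- $A_1$: $x=x_n\to1$, $h=h_n\to0$, and $f$ is supported on $[0,\omega]$, where $\omega=x+ch$ and $c\in J$.
- $A_2$: near $y=0$, $f(\omega-y)=y^{\alpha-1}\exp\{P(y)+r(y)\}$. Here $\alpha\in I$, $P$ is a polynomial of degree at most $m$ with coefficients bounded by $M$, and $r(y)\to0$ as $y\downarrow0$.
- $A_3$: $nh^{\alpha_1+\gamma}\to\infty$ for some $\gamma>0$.

An estimator may depend on $x,h,I,J$, but not on $c$ or $\alpha$. We call the end point *known* if $J$ is a single point, and *unknown* otherwise.

Let $\mathbf e=\mathbb 1_{(0,1)}$ and
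$$\langle\varphi,\rho\rangle_\alpha=\int_0^\infty\varphi(z)\rho(z)\,\alpha z^{\alpha-1}dz,\qquad\|\rho\|_\alpha^2=\langle\rho,\rho\rangle_\alpha .$$
A function $\psi\in C_c^\infty(\mathbb R)$ is *admissible for $\alpha$* if
$$\langle\mathbf e-\psi,\zeta\rangle_\alpha=0\quad\text{for }\zeta=\log z,\,1,\,z,\dots,z^m,\tag{2}$$
and if, when the end point is unknown,
$$\int_0^\infty\psi'(z)z^{\alpha-1}dz=-1.\tag{3}$$
For $\alpha>1$, integration by parts turns (3) into $\langle\mathbf e-\psi,1/z\rangle_\alpha=0$.

Our kernel $w$ satisfies two conditions. Lemma 2.3 shows that such kernels exist.

- $H_1$: $w(t;c,\alpha)=\sum_j\chi_j(c,\alpha)w_j(t)$ is a finite sum, with $\chi_j\in C^\infty(\mathbb R^2)$ and $w_j\in C_c^\infty((-A,\infty))$ for some $A>0$.
- $H_2$: for each $(c,\alpha)\in J\times I$, the function $\psi_{c,\alpha}(z)=w(c(1-z);c,\alpha)$ is admissible for $\alpha$.

### 2.1. The estimator and its asymptotic properties

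Put $T_i=(X_i-x)/h$. We keep the $N$ observations in the window $T_i>-A$ and fit to them the probability density
$$q_\theta(t)\propto(c-t)^{\alpha-1}\exp\pi(t),\qquad-A<t<c .$$
Here $\theta=(c,\alpha,\pi)$, and $\pi$ is a polynomial of degree at most $m$ with $\pi(0)=0$. Let $\Theta^0=J\times I\times\{0\}$.

With $Q(t)=-\alpha+(c-t)\pi'(t)$ we have $\{(c-t)q_\theta\}'=Qq_\theta$. Integration by parts gives
$$E_\theta\big[j(c-T)(A+T)^{j-1}+Q(T)(A+T)^j\big]=0,\qquad j=1,\dots,m+2.\tag{4}$$
These equations are linear in $c$ and in the $m+1$ coefficients of $Q$.

**Lemma 2.1.** *The linear system (4) is nonsingular at every $\theta\in\Theta^0$.*

*Proof.* At such a $\theta$, the variable $V=(A+T)/(A+c)$ has moments $EV^j=j!/(\alpha+1)_j$, where $(a)_j$ is the rising factorial. Expand a solution of the homogeneous system in powers of $V$, and divide equation $j$ by $(A+c)^jEV^j$. This gives
$$a(\alpha+j)+\sum_{i=0}^ma_i\frac{(j+1)_i}{(\alpha+j+1)_i}=0,\qquad j=1,\dots,m+2.$$
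After multiplication by $(\alpha+j+1)_m$, the left side is a polynomial in $j$ of degree at most $m+1$. It therefore vanishes identically, and $a=0$. For $i\ge1$, the $i$th fraction has a pole at $j=-\alpha-i$, and the preceding fractions do not. Hence $a_m=\dots=a_0=0$. □

Given a subset $\mathcal I$ of the retained observations, solve (4) with empirical means to get $(\hat c,\hat Q)$. Set
$$\hat\alpha=-\hat Q(\hat c),\qquad \hat\pi'(t)=\frac{\hat Q(t)-\hat Q(\hat c)}{\hat c-t}.$$
If the end point is known, now replace $\hat c$ by $c$. With $\hat\theta=(\hat c,\hat\alpha,\hat\pi)$, form the kernel mean minus its fitted bias:
$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}w(T_i;\hat c,\hat\alpha)+\int\{\mathbb 1_{t>0}-w(t;\hat c,\hat\alpha)\}\,q_{\hat\theta}(t)\,dt.\tag{5}$$

Let $W(t)$ be the vector of the powers $(A+t)^j$, $1\le j\le2m+2$, and of all the $w_j(t)$. Put $\mu(\theta)=\int Wq_\theta$. By Lemma 2.1, (5) is a $C^\infty$ function of the mean $\bar W_{\mathcal I}$ in a neighbourhood of the compact set $\mu(\Theta^0)$. Multiply this function by a smooth cut-off that equals $1$ near $\mu(\Theta^0)$ and has compact support in that neighbourhood. Call the product $\Phi$. All derivatives of $\Phi$ are bounded.

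Fix an integer $\kappa\ge1$. Let $U_l$ be the average of $\Phi(\bar W_{\mathcal I})$ over all subsets of size $l$. Our estimator is
$$\hat F(x)=1-\frac Nn\hat\Phi,\qquad\hat\Phi=\sum_{j=1}^\kappa\lambda_jU_{j\lfloor N/\kappa\rfloor},\qquad\lambda_j=\frac{(-1)^{\kappa-j}j^\kappa}{j!\,(\kappa-j)!},\tag{6}$$
with $\hat\Phi=0$ if $N<\kappa$.

**Theorem 2.1** (Asymptotic properties). *Assume $A_1$, $A_2$, $H_1$ and $H_2$. Put $\psi=\psi_{c,\alpha}$, $\nu=nS$ and $\varepsilon=\sup_{0<y<(A+c)h}|r(y)|$. If $\nu\ge1$ and $h,\varepsilon$ are small enough, then*
$$\operatorname{Bias}\hat F(x)=S\big\{\langle\mathbf e-\psi,\,r(u\,\cdot)\rangle_\alpha+O(h\varepsilon+\varepsilon^2+\nu^{-\kappa})\big\},\tag{7}$$
$$\operatorname{Var}\hat F(x)=\frac Sn\big\{\|\psi\|_\alpha^2+O(h+\varepsilon+S+\nu^{-1/2})\big\}.\tag{8}$$
*The constants depend only on $I,J,m,M$ and on the choices of $w,\Phi,\kappa$.*

*Proof.* Given $N$, the retained $T_i$ are independent with density $q\propto q_\theta\exp\tilde r$, where
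$$\tilde r(t)=r(h(c-t)),\qquad\theta=(c,\alpha,\pi),\qquad\pi(t)=P(h(c-t))-P(hc).$$
The coefficients of $\pi$ are $O(h)$. Put $\theta^0=(c,\alpha,0)$, $w^0=w(\cdot\,;c,\alpha)$ and $\mu=\int Wq$. Uniformly on the window,
$$q_\theta/q_{\theta^0}=1+O(h),\qquad q/q_\theta=1+\tilde r-\textstyle\int\tilde rq_\theta+O(\varepsilon^2).\tag{9}$$
In the variable $z=1-t/c$, the measure $q_{\theta^0}(t)dt$ becomes $p_0\,\alpha z^{\alpha-1}dz$, where $p_0=\{c/(A+c)\}^\alpha$. Thus the window has probability $p=(S/p_0)\{1+O(h+\varepsilon)\}$.

We first compute $\Phi$ and its gradient. By (4), the fit returns $\theta$ when it is given the moments $\mu(\theta)$. Hence $\Phi(\mu(\theta))=\int_0^\infty q_\theta$.

Consider the function
$$(c',\alpha',\pi)\mapsto\int\{\mathbb 1_{t>0}-w^0(t)\}(c'-t)_+^{\alpha'-1}\exp\pi(t)\,dt .$$
By (2), its value and its derivatives in $\alpha'$ and $\pi$ vanish at $\theta^0$. Its derivative in $c'$ there is $c^{\alpha-1}(1+\int_0^\infty\psi'z^{\alpha-1}dz)$. This vanishes by (3) whenever $c$ is estimated. In (5), the derivatives of $\chi_j$ multiply $\bar w_j-\int w_jq_{\hat\theta}$, which is zero at $\mu(\theta^0)$. Therefore
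$$\nabla\Phi(\mu(\theta^0))^\top W=w^0.\tag{10}$$

For the bias, let $\bar W_l$ be a mean of $l$ retained observations. Expand $\Phi(\bar W_l)$ about $\mu$ to order $2\kappa-1$. Since $W$ is bounded, the remainder has expectation $O(l^{-\kappa})$. The central moments of $\bar W_l$ are polynomials in $1/l$ with bounded coefficients and no constant term. So
$$E\Phi(\bar W_l)=\Phi(\mu)+\sum_{i=1}^{\kappa-1}a_il^{-i}+O(l^{-\kappa}),$$
with $a_i$ independent of $l$. The weights satisfy $\sum_j\lambda_j=1$ and $\sum_j\lambda_jj^{-i}=0$ for $1\le i<\kappa$. It follows that $E(\hat\Phi\mid N)=\Phi(\mu)+O(N^{-\kappa})$ for $N\ge1$. The binomial bound $E(1+N)^{-i}\le i!\,(np)^{-i}$ then gives
$$E\{1-\hat F(x)\}=p\,\Phi(\mu)+O(S\nu^{-\kappa}).$$

Next expand $\Phi$ about $\mu(\theta)$. By (9), (10), and (2) with $\zeta=1$,
$$\begin{aligned}\Phi(\mu)-\int_0^\infty q&=\int(w^0-\mathbb 1_{t>0})(q-q_\theta)+O(h\varepsilon+\varepsilon^2)\\&=p_0\langle\psi-\mathbf e,r(u\,\cdot)\rangle_\alpha+O(h\varepsilon+\varepsilon^2).\end{aligned}$$
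Since $S=p\int_0^\infty q$, this proves (7).

For the variance, use a first-order expansion of $\Phi$. The average of $\bar W_{\mathcal I}$ over all subsets of a given size is the mean of the whole window. Minkowski's inequality therefore gives
$$N\hat\Phi=\sum_{i=1}^n\mathbb 1_{T_i>-A}\big\{\Phi(\mu)+\nabla\Phi(\mu)^\top(W(T_i)-\mu)\big\}+R_n,\qquad ER_n^2=O(1).$$
By (9), (10) and (2), the expression in braces is $w^0(T_i)+O(h+\varepsilon)$. The sum has independent terms, so its variance is $\nu\{\|\psi\|_\alpha^2+O(h+\varepsilon+S)\}$. Adding $R_n$ changes this by $O(\nu^{1/2})$, which proves (8). □

### 2.2. The optimal constant

From now on $\beta>0$ is fixed, $m$ is the largest integer smaller than $\beta$, and
$$[s]_\beta=\sup_{y\ne y'}\frac{|s^{(m)}(y)-s^{(m)}(y')|}{|y-y'|^{\beta-m}}.$$
A function can be extended beyond an end of its interval, without changing $[s]_\beta$, by keeping $s^{(m)}$ constant. We distinguish two cases.

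- **Case I:** the end point is known, or $\alpha\le2$.
- **Case II:** the end point is unknown and $\alpha>2$.

Let $\mathcal C$ be the convex symmetric set of functions
$$\rho(z)=a_1\log z+a_2/z+s(z),\qquad s\in C^m[0,\infty),\quad[s]_\beta\le1,$$
where $a_1,a_2\in\mathbb R$, and $a_2=0$ in Case I. Let $\mathcal C_0$ consist of the nonzero members of $\mathcal C$ that vanish for large $z$. Define
$$\sigma(\alpha,b)=\sup_{\rho\in\mathcal C_0}\frac{\langle\mathbf e,\rho\rangle_\alpha-b}{\|\rho\|_\alpha},\qquad v(\alpha,b)=\sigma(\alpha,b)^2.\tag{11}$$

We write $\|\rho\|_{\alpha,R}=\|\rho\mathbb 1_{(0,R)}\|_\alpha$. Let $\mathcal Z\subset\mathcal C$ be the span of $\log z,1,\dots,z^m$ and, in Case II, $1/z$.

**Lemma 2.2.** *For every $b>0$ we have $0<\sigma(\alpha,b)<1$. The function $\sigma$ is continuous in $b$ and lower semicontinuous in $\alpha$. For fixed $\alpha$ and $\beta$, as $b\to\infty$,*
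$$v(\alpha,b)\asymp\begin{cases}b^{-\alpha/\beta}(\log b)^{2+\alpha/\beta}&\text{in Case I},\\ b^{-(\alpha-2)/(\beta+1)}&\text{in Case II}.\end{cases}\tag{12}$$

*Proof.* By Taylor's formula, each $\rho\in\mathcal C$ can be written as $\zeta+r$, with $\zeta\in\mathcal Z$ and $|r(z)|\le z^\beta$. The space $\mathcal Z$ has finite dimension and is invariant under dilations. Hence, for $R\ge1$, the coefficients of $z\mapsto\zeta(Rz)$ are bounded by
$$C\big(R^{-\alpha/2}\|\rho\|_{\alpha,R}+R^\beta\big).\tag{13}$$
Put $\Gamma(R)=\log R$ in Case I and $\Gamma(R)=R$ in Case II. For $R\ge2$, (13) implies
$$\langle\mathbf e,\rho\rangle_\alpha\le C'\,\Gamma(R)\big(R^{-\alpha/2}\|\rho\|_{\alpha,R}+R^\beta\big).$$
Choosing $R$ with $C'\Gamma(R)R^\beta=b$ gives $\sigma\le C'\Gamma(R)R^{-\alpha/2}$.

For the reverse bound, take $\rho_0\in\mathcal C_0$ that agrees near zero with a small positive multiple of $-\log z$ in Case I, or of $1/z$ in Case II. Then $\rho_R=R^\beta\rho_0(\cdot/R)$ lies in $\mathcal C_0$. For large $R$,
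$$\langle\mathbf e,\rho_R\rangle_\alpha\asymp\Gamma(R)R^\beta,\qquad\|\rho_R\|_\alpha=R^{\beta+\alpha/2}\|\rho_0\|_\alpha .$$
Choosing $R$ with $\langle\mathbf e,\rho_R\rangle_\alpha=2b$ gives the matching lower bound. This proves (12).

As a function of $b\ge0$, $\sigma$ is convex and nonincreasing. It is at most $1$ by the Cauchy–Schwarz inequality. By the bounds above it is positive and tends to zero. Hence it is continuous and smaller than $1$ for $b>0$. Finally, for each $\rho$ the ratio in (11) is continuous on the open set of $\alpha$ for which $\rho$ is allowed. This gives lower semicontinuity. □

Define
$$B_\alpha(\psi)=\sup\{\langle\mathbf e-\psi,s\rangle_\alpha:[s]_\beta\le1\}.$$
If (2) holds, the supremum may be restricted to functions with $|s(z)|\le z^\beta$.

**Lemma 2.3** (Nearly optimal kernels). *For all $b,\eta>0$ there is a kernel satisfying $H_1$ and $H_2$ such that $\max_{J\times I}B_\alpha(\psi_{c,\alpha})<b$ and*
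$$v(\alpha,b)\le\|\psi_{c,\alpha}\|_\alpha^2\le v(\alpha,b)+\eta\quad\text{on }J\times I.$$
*Consequently $v(\cdot,b)$ is continuous on $I$.*

*Proof.* If $\psi$ is admissible and $B_\alpha(\psi)\le b$, then $\langle\mathbf e,\rho\rangle_\alpha\le b+\|\psi\|_\alpha\|\rho\|_\alpha$ for all $\rho\in\mathcal C_0$. This gives the left inequality.

For the construction, fix $\alpha$. By Lemma 2.2, choose $b'<b$ and $\eta'>0$ such that, with $\sigma'=\sigma(\alpha,b')$,
$$(1+\eta')b'<b,\qquad(\sigma'+\eta')^2<v(\alpha,b)+\eta.$$

*Step 1: truncation.* We claim that, for large $R$,
$$\langle\mathbf e,\rho\rangle_\alpha\le(1+\eta')b'+(\sigma'+\eta')\|\rho\|_{\alpha,R}\quad\text{for all }\rho\in\mathcal C.\tag{14}$$
Put $D=(1+\eta')b'/\eta'$, and suppose first that $\|\rho\|_{\alpha,R}\le D$. The terms $o(1)$ below refer to $R\to\infty$ and are uniform over such $\rho$.

Write $\rho=\zeta^\circ+s$ with $\zeta^\circ=a_1\log z+a_2/z$. By (13) with $R=1$, the coefficients $a_1,a_2$ are bounded. Some interval $[j,j+1]\subset[R/2,R]$ satisfies $\int_j^{j+1}\rho^2dz=O(R^{-\alpha})$.

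Let $\xi$ equal $\zeta^\circ$ on $[j,\infty)$, and equal its Taylor polynomial of degree $m$ at $j$ on $[0,j]$. By scaling, $[\xi]_\beta=O(j^{-\beta})$. The function $\varrho=s+\xi$ equals $\rho$ on $[j,\infty)$ and has $[\varrho]_\beta\le1+o(1)$.

On a unit interval, functions with bounded $L^2$ norm and bounded seminorm $[\cdot]_\beta$ form a relatively compact subset of $C^m$, by Taylor's formula and the Arzelà–Ascoli theorem. It follows that
$$\max_{i\le m}\ \sup_{[j,j+1]}|\varrho^{(i)}|=o(1).$$

Let $\chi$ be a translate of a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,j]$ and to $0$ on $[j+1,\infty)$. In Leibniz's formula for $(\chi\varrho)^{(m)}$, the terms containing derivatives of $\chi$ have supremum and Lipschitz constant $o(1)$. For the remaining term it suffices to consider $z<z'$ with $z'\in[j,j+1]$. For these points,
$$|(\chi\varrho^{(m)})(z)-(\chi\varrho^{(m)})(z')|\le|\varrho^{(m)}(z)-\varrho^{(m)}(z')|+o(1)\,|\chi(z)-\chi(z')|.$$
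Hence $[\chi\varrho]_\beta\le1+o(1)$.

Since $\chi\rho=\zeta^\circ+(\chi\varrho-\xi)$, we have $\chi\rho/(1+\eta')\in\mathcal C_0\cup\{0\}$ for large $R$. Definition (11) now yields
$$\langle\mathbf e,\rho\rangle_\alpha\le(1+\eta')b'+\sigma'\|\rho\|_{\alpha,R}.$$
If $\|\rho\|_{\alpha,R}>D$, apply this inequality to $D\rho/\|\rho\|_{\alpha,R}$. It gives $\langle\mathbf e,\rho\rangle_\alpha\le(\sigma'+\eta')\|\rho\|_{\alpha,R}$. This proves (14).

*Step 2: duality.* Work in $\mathcal H=L^2((0,R),\alpha z^{\alpha-1}dz)$. The minimax theorem [15] allows one to exchange minimum and supremum for a separately continuous biaffine function on two convex sets, one of which is compact. Apply it to $\langle\mathbf e-\psi,\rho\rangle_\alpha$, with $\rho\in\mathcal C$ and with $\psi$ in the weakly compact ball of radius $\sigma'+\eta'$. By (14), some $\psi$ in this ball satisfies
$$\langle\mathbf e-\psi,\rho\rangle_\alpha\le(1+\eta')b'\quad\text{for all }\rho\in\mathcal C.$$
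Since $\mathcal C$ contains the linear space $\mathcal Z$, we have $\mathbf e-\psi\perp\mathcal Z$. Also $B_\alpha(\psi)<b$ and $\|\psi\|_\alpha^2<v(\alpha,b)+\eta$.

*Step 3: smoothing.* The space $\mathcal D=C_c^\infty((-\infty,R))$ is dense in $\mathcal H$. Approximate $\psi$ from $\mathcal D$, and restore the finitely many conditions $\mathbf e-\psi\perp\mathcal Z$ by adding small multiples of fixed elements of $\mathcal D$. On this affine set, $B_\alpha$ is continuous in the norm of $\mathcal H$. So both strict inequalities persist. The resulting function is admissible, except possibly when the end point is unknown and $\alpha\le2$.

In that case the functional $\ell(\varphi)=\int_0^\infty\varphi'z^{\alpha-1}dz$ on $\mathcal D$ is unbounded in the norm of $\mathcal H$. Indeed, if $\alpha=1$ it equals $-\varphi(0)$. If $\alpha\ne1$, it equals $\alpha^{-1}(1-\alpha)\langle\varphi,1/z\rangle_\alpha$ on $C_c^\infty((0,R))$, and $1/z\notin\mathcal H$.

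Take $\varphi_i\in\mathcal D$ with $\|\varphi_i\|_\alpha\to0$ and $\ell(\varphi_i)=1$. Correcting as above, we may suppose that $\varphi_i\perp\mathcal Z$, $\|\varphi_i\|_\alpha\to0$ and $\ell(\varphi_i)\to1$. Adding a bounded multiple of $\varphi_i$ to $\psi$ enforces (3). For large $i$ this keeps both strict inequalities.

*Step 4: patching.* For $(c^*,\alpha^*)\in J\times I$, take the function $\psi$ just constructed for $\alpha^*$, and put $w^*(t)=\psi(1-t/c^*)$.

The linear functionals in (2) and (3) are linearly independent on $C_c^\infty(\mathbb R)$. This is clear on $(0,\infty)$, except for (3) at $\alpha=1$, which is a point evaluation at $0$. Applied to $z\mapsto w(c(1-z))$ for a fixed test function $w$, they depend smoothly on $(c,\alpha)$. We can therefore add fixed test functions to $w^*$, with smooth coefficients that vanish at $(c^*,\alpha^*)$, so that admissibility holds near $(c^*,\alpha^*)$.

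Along this family, $B_\alpha$ and the norm are continuous, and $v$ is lower semicontinuous. Hence both strict inequalities hold in a neighbourhood of $(c^*,\alpha^*)$. Cover $J\times I$ by finitely many such neighbourhoods, and combine the kernels by a smooth partition of unity. Admissibility is an affine condition, and $B_\alpha$ and the squared norm are convex. The combined kernel therefore has the required properties.

Finally, $v(\cdot,b)$ is a uniform limit of the continuous functions $\alpha\mapsto\|\psi_{c,\alpha}\|_\alpha^2$. □

### 2.3. The exact trade-off

Fix $L>0$ and take $M>\max_I|\log\alpha|$. Let $\mathcal F_n$ be the class of densities that satisfy $A_1$ and
$$f(\omega-y)=y^{\alpha-1}\exp s(y)\quad(0<y<\omega),$$
$$\alpha\in I,\qquad[s]_\beta\le L,\qquad\max_{0\le j\le m}|s^{(j)}(0)|\le M .$$
Let $\mathcal T_n(b)$ be the set of all estimators $\tilde F$ of $F(x)$ such that
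$$|\operatorname{Bias}_f\tilde F|\le bLu^\beta S\quad\text{for every }f\in\mathcal F_n.$$
Here $u$, $S$ and $\alpha$ are those of $f$.

**Theorem 2.2** (Exact trade-off). *Assume $A_1$ and $A_3$, and let $b>0$. The end point may be known or unknown.*

*(a) For each $\eta>0$, one can choose $w$ and $\kappa$ so that, for all large $n$, $\hat F(x)\in\mathcal T_n(b)$ and*
$$\operatorname{Var}_f\hat F(x)\le\{v(\alpha,b)+\eta\}\,S/n\quad\text{for every }f\in\mathcal F_n.$$

*(b) Let $\tilde F_n\in\mathcal T_n(b)$ be arbitrary, and let $\alpha$ be an interior point of $I$. For every neighbourhood $U$ of $\alpha$,*
$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F_n:\ \alpha(f)\in U}\frac{n\operatorname{Var}_f\tilde F_n}S\ \ge\ v(\alpha,b).$$

*In particular,*
$$\lim_{n\to\infty}\ \inf_{\tilde F\in\mathcal T_n(b)}\ \sup_{f\in\mathcal F_n}\ \frac{\operatorname{Var}_f\tilde F}{v(\alpha(f),b)\operatorname{Var}_fF_n(x)}=1.\tag{15}$$

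*Proof.* (a) Take the kernel of Lemma 2.3 with $\eta/2$ in place of $\eta$, and take $\kappa\ge\beta/\gamma$. Each $f\in\mathcal F_n$ satisfies $A_2$, with $P$ the Taylor polynomial of $s$ at zero. Moreover,
$$[r(u\,\cdot)]_\beta\le Lu^\beta,\qquad\varepsilon=O(h^\beta),\qquad S\asymp h^\alpha,$$
uniformly over the class. By $A_3$, $\nu^{-\kappa}=o(h^\beta)$ uniformly. So (7) gives
$$|\operatorname{Bias}\hat F(x)|\le Lu^\beta S\{B_\alpha(\psi_{c,\alpha})+o(1)\},$$
which is at most $bLu^\beta S$ for large $n$. The variance bound follows from (8).

(b) Fix $\rho=a_1\log z+a_2/z+s\in\mathcal C_0$ with $\langle\mathbf e,\rho\rangle_\alpha>b$. We may assume $[s]_\beta<1$, since this restriction does not change the supremum (11). Let $\rho$ vanish on $[R,\infty)$, where $R\ge2$. Fix $c\in J$, in the interior of $J$ if the end point is unknown. In this part write
$$u=ch,\qquad\omega_0=x+u,\qquad\delta=Lu^\beta.$$
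Put $d=a_2/(\alpha-1)$ in Case II and $d=0$ in Case I.

We construct a path in $\mathcal F_n$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $|\tau|\le\delta$ define
$$\Delta_\tau(z)=(\alpha-1)\frac{\tau d}z-(\alpha-1+\tau a_1)\log\Big(1+\frac{\tau d}z\Big),\qquad z\ge1,$$
$$p_\tau(z)=(z+\tau d)^{\alpha-1+\tau a_1}\exp\{\tau s(z)+\chi(z)\Delta_\tau(z)\},\qquad z>-\tau d,$$
and put $p_\tau(z)=0$ for $z\le-\tau d$. The function $\chi\Delta_\tau$ and each of its $z$-derivatives are uniformly $O(\tau^2)$. For $z\ge R$,
$$p_\tau(z)=z^{\alpha-1}\exp\{\tau\rho(z)\}=z^{\alpha-1}.$$
Define the densities
$$f_\tau(X)=C_\tau u^{\alpha-1}p_\tau\big((\omega_0-X)/u\big),\qquad X>0 .$$
Their normalizing constants satisfy $C_0\to\alpha$ and $C_\tau/C_0=1+O(\delta u^\alpha)$.

The density $f_\tau$ has end point $\omega_0+\tau du$ and exponent $\alpha+\tau a_1$. Its smooth part is
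$$y\mapsto\log C_\tau-\tau a_1\log u+(\tau s+\chi\Delta_\tau)(y/u-\tau d).$$
The seminorm of this function is at most $L[s]_\beta+O(\delta)$. Its value at zero tends to $\log\alpha$, and its derivatives of orders $1\le j\le m$ at zero are $O(u^{\beta-j})$. Thus, for large $n$, the whole path lies in $\mathcal F_n$ and has exponents in $U$.

Let $S_\tau$ be the value of $S$ under $f_\tau$. Substitution gives
$$\int_{z<1}p_\tau=\int_0^{1+\tau d}y^{\alpha-1+\tau a_1}\exp\{\tau s(y-\tau d)\}\,dy=\frac1\alpha\big\{1+\tau\langle\mathbf e,\rho\rangle_\alpha+o(\delta)\big\}.$$
Therefore $S_\tau=S_0\{1+\tau\langle\mathbf e,\rho\rangle_\alpha+o(\delta)\}$. The bias constraint at $\tau=\pm\delta$ yields
$$|E_\delta\tilde F_n-E_{-\delta}\tilde F_n|\ge2\delta S_0\{\langle\mathbf e,\rho\rangle_\alpha-b-o(1)\}.\tag{16}$$

We now bound the information along the path. For almost every $z$, the map $\tau\mapsto\sqrt{p_\tau(z)}$ is absolutely continuous, with derivative
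$$\frac{\sqrt{p_\tau}}2\Big\{\frac{(\alpha-1+\tau a_1)d}{z+\tau d}+a_1\log(z+\tau d)+s+\chi\,\partial_\tau\Delta_\tau\Big\}.$$
This derivative vanishes for $z\ge R$. It is square integrable because $d\ne0$ only if $\alpha>2$. By dominated convergence and the continuity of translations, it is continuous in $L^2$ for $\tau$ near zero. At $\tau=0$ it equals $\rho\sqrt{p_0}/2$.

Normalization only centres the score. Hence the Fisher information of $f_\tau$ is at most some number
$$i_n=S_0\{\|\rho\|_\alpha^2+o(1)\},$$
uniformly on the path. The $L^2$ distance $H$ between the square roots of the joint densities at $\tau$ and $\tau'$ is then at most $\frac12|\tau-\tau'|\sqrt{ni_n}$.

The last step is the Hellinger form of the Cramér–Rao argument; compare [5, Lemma 2.3]. Let $V=\sup_\tau\operatorname{Var}_\tau\tilde F_n$, which we may assume finite. Centre the estimator at its mean under $\tau$ and apply the Cauchy–Schwarz inequality. For $\Delta=E_{\tau'}\tilde F_n-E_\tau\tilde F_n$ this gives
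$$|\Delta|\le H\big(2\sqrt V+|\Delta|\big).$$
Summing over partitions of $[-\delta,\delta]$ whose mesh tends to zero, we get
$$|E_\delta\tilde F_n-E_{-\delta}\tilde F_n|\le2\delta\sqrt{ni_nV}.$$
Together with (16), this shows that
$$\liminf_{n\to\infty}\frac{nV}{S_0}\ge\frac{(\langle\mathbf e,\rho\rangle_\alpha-b)^2}{\|\rho\|_\alpha^2}.$$
Since $S_\tau/S_0\to1$ uniformly, taking the supremum over $\rho$ proves (b).

Equation (15) follows from (a) and (b), because $v(\cdot,b)$ is positive and continuous and $\operatorname{Var}F_n(x)=S(1-S)/n$. □

**Corollary 2.1** (The cost of an unknown location). *Let $v_{\rm k}$ and $v_{\rm u}$ be the optimal constants in Theorem 2.2 for a known and an unknown end point. If $\alpha\le2$, then $v_{\rm u}(\alpha,b)=v_{\rm k}(\alpha,b)$ for every $b>0$. If $\alpha>2$, then $v_{\rm u}(\alpha,b)/v_{\rm k}(\alpha,b)\to\infty$ as $b\to\infty$.*

*Proof.* For $\alpha\le2$, both problems belong to Case I. For $\alpha>2$, apply (12). □

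## 3. Comparison study

The comparisons in this section are analytic. Throughout, $\omega=1$ and $x=1-ch$ with $c\in(0,1)$ fixed.

### 3.1. The generalized reflection estimator

In (1), an observation $X=1-uz$ contributes to $1-F_G(x)$ a bounded weight. For small $h$ this weight vanishes when $cz>2$. As $h\to0$ it converges to
$$\psi_G(z)=K(c-cz)-K(-c-cz).$$
For a fixed density satisfying $A_2$, dominated convergence gives
$$\frac{\operatorname{Bias}F_G(x)}S\to\langle\mathbf e-\psi_G,1\rangle_\alpha,\qquad\frac{n\operatorname{Var}F_G(x)}S\to\|\psi_G\|_\alpha^2>0.\tag{17}$$

The function $\psi_G$ is continuous, takes values in $[0,1]$, and has $\int_0^\infty\psi_G=1$. The first limit in (17) thus equals $\alpha\int_0^\infty(\mathbf e-\psi_G)(z^{\alpha-1}-1)dz$. Its integrand has constant sign, and the integral is nonzero unless $\alpha=1$. For every other exponent, the bias of $F_G$ has the same order as the tail probability $S$ itself.

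By contrast, Theorem 2.1 shows that $\hat F$ has bias $o(S)$ whenever $nS\to\infty$. This covers every beta and Kumaraswamy density whose exponent lies in $I$. Both terms also improve in the setting of [1].

**Corollary 3.1.** *Let $F$ be twice continuously differentiable on a left neighbourhood of $1$, with $f(1)>0$. Let $1\in I$ and $c\in J$, and suppose that $nh^{1+\gamma}\to\infty$ for some $\gamma>0$. For every $\eta>0$, and every $k$ and $g$ allowed in [1], one can choose the estimator (6) so that*
$$\operatorname{Bias}\hat F(x)=o(h^2),\qquad\limsup_{n\to\infty}\frac{\operatorname{Var}\hat F(x)}{\operatorname{Var}F_G(x)}\le\eta.$$
*This holds whether the end point is known or unknown.*

*Proof.* Assumption $A_2$ holds with $\alpha=m=1$, a suitable $M$, and $r(y)=o(y)$. Thus $S\asymp h$ and $\varepsilon=o(h)$. Apply Lemma 2.3 with $\beta=2$ and a large $b$. By (12), we obtain a kernel with $\|\psi_{c,1}\|_1^2\le\eta\|\psi_G\|_1^2$. Take $\kappa\ge1/\gamma$, so that $\nu^{-\kappa}=o(h)$. Now use (7), (8) and (17). □

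Corollary 3.1 concerns a fixed $F$. Theorem 2.2 describes what can be achieved uniformly over a class.

### 3.2. Other linear estimators

The estimators $F_C$ and $F_G$ are linear in the empirical measure, as are boundary kernel estimators with nonrandom bandwidths. If the range of exponents is wide enough, no estimator of this kind attains the constant $v<1$.

**Proposition 3.1.** *Let $\alpha_1>2\alpha_0$ and $\tilde F_n=n^{-1}\sum_i\phi_n(X_i)$, with $\phi_n$ nonrandom. Suppose that, under each density $f(1-y)=\alpha y^{\alpha-1}$ with $\alpha\in I$, the bias is $o(S)$ and the variance is $O(S/n)$. Then $\liminf n\operatorname{Var}\tilde F_n/S\ge1$ under each of these densities.*

*Proof.* Put $\varphi_n(z)=\{1-\phi_n(1-uz)\}\mathbb 1_{(0,1/u)}(z)$. Since $S=u^\alpha$, the assumptions give, for each $\alpha\in I$,
$$\langle\varphi_n,1\rangle_\alpha\to1,\qquad\|\varphi_n\|_\alpha^2=\frac{n\operatorname{Var}\tilde F_n}S+o(1)=O(1).$$
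So $(\varphi_n)$ is bounded in $\mathcal G=L^2((z^{\alpha_0}+z^{\alpha_1})\,dz/z)$. Let $\varphi$ be any weak limit point.

For complex $\lambda$ with $\alpha_0/2<\operatorname{Re}\lambda<\alpha_1/2$, the Mellin transform $\int_0^\infty\varphi(z)z^{\lambda-1}dz$ is a continuous functional on $\mathcal G$, and it is analytic in $\lambda$. It equals $1/\lambda$ on the nonempty real interval $(\alpha_0,\alpha_1/2)$, and hence on the whole strip. Uniqueness of the Mellin transform gives $\varphi=\mathbf e$.

Thus $\varphi_n\to\mathbf e$ weakly in $\mathcal G$. Each norm $\|\cdot\|_\alpha$ with $\alpha\in I$ is continuous on $\mathcal G$, and therefore weakly lower semicontinuous. It follows that $\liminf\|\varphi_n\|_\alpha\ge\|\mathbf e\|_\alpha=1$. □

## 4. Conclusions

Theorem 2.1 gives bias and variance expansions near an end point without assuming $0<f(\omega)<\infty$, and without requiring $\omega$ to be known exactly. Under $A_1$ and $A_3$, Theorem 2.2 gives the exact constant in the trade-off between bias and variance, over all estimators and for Hölder classes of every order. The constant is always smaller than that of the empirical distribution function. For $\alpha\le2$, which includes the setting of [1], it is the same whether or not the end point is known.

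The results are pointwise and asymptotic, and they require $c$ to stay in a compact subset of $(0,\infty)$. The order $\beta$ is taken as given. The constant $v$ is the value of a variational problem, for which we have no closed form. The estimator is not guaranteed to be monotone in $x$, and we have not studied its performance in small samples.
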